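# Quantitative Reachability in Weighted NetKAT over All Computable Integral Semirings

Claude

*Autonomous unpublished manuscript*

**Abstract.** A weighted NetKAT policy is $r$-reachable if one of its traces has weight at least $r$. Suárez Acevedo et al. proved this property decidable over computable $\omega$-continuous semirings that are both *integral* (multiplication never improves a weight) and *selective* (a sum equals one of its summands). We remove the second hypothesis. Over every computable integral semiring, commutative or not, reachability is decidable and the maximal trace weights can be computed with witnesses. Witness length is bounded independently of the semiring and the threshold. For a fixed packet space and a fixed number of weights, the bound is a tower of exponentials of height polynomial in the policy size, and five weights already force such a tower. For commutative integral semirings the bound is elementary. Finally, we show that reachability can be undecidable when only selectivity is assumed.

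## 1 Introduction

NetKAT [2] describes a network by a program and turns questions about forwarding into questions about automata. Its weighted extension wNetKAT [1] attaches an element of a semiring to each packet trace, so that one language can express latency, bandwidth and reliability. Two decision procedures come with the language. One checks $r$-*safety*, that all traces have weight at most $r$. The other checks $r$-*reachability*, that some trace has weight at least $r$.

The reachability procedure has a much narrower scope. Safety is decidable over every computable semiring whose addition is the join of its order [1, Theorem 2]. For reachability, [1, Theorem 3] assumes both

$$s_1\cdot s_2\preceq s_1 \tag{Int}$$

and

$$s_1+s_2\succeq s_3\quad\text{iff}\quad s_1\succeq s_3\ \text{ or }\ s_2\succeq s_3. \tag{Sel}$$

Taking $s_3=s_1+s_2$ shows that (Sel) makes the order total. It therefore excludes every weight domain with incomparable elements, including the Why semiring of [1] and the Pareto semirings since introduced for multi-objective analysis [3].

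This paper shows that (Int) alone suffices. The difficulty is that, without (Sel), a threshold may be met only by many runs together, all on the same trace. Removing a cycle from one of these runs can destroy the others. We give a way to shorten a long trace that preserves or improves all of its runs at once.

Our contributions are as follows. All semirings are $\omega$-continuous, and $\mathrm{tow}(0)=1$, $\mathrm{tow}(k+1)=2^{\mathrm{tow}(k)}$.

- We prove that $r$-reachability is decidable over every computable semiring satisfying (Int), and we compute a finite set of traces that contains a witness for every reachable threshold (Theorem 2).
- We bound the length of these witnesses. For a fixed packet space and a fixed number of weights the bound is $\mathrm{tow}(O(|p|^4))$, or doubly exponential in a polynomial if multiplication is commutative. Policies of size $O(k^2\log k)$ with five weights can require length $\mathrm{tow}(k)$ (Theorems 2 and 4).
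- Among computable commutative semirings whose addition is the join, we characterize those for which such a finite set always exists. Reachability is decidable for all of them (Theorem 3).
- We show that decidability can fail under (Sel) alone, and also when (Int) is relaxed to $s_1\cdot s_2\preceq \mathbb 1+s_1+s_2$ (Theorem 5).

The longer proofs are given in full in the appendices.

## 2 Reachability with Partially Ordered Weights

In this section we recall the language and show what changes when weights can be incomparable.

### 2.1 Background: Syntax and Semantics

We use the definitions of [1]. An *$\omega$-continuous semiring* $(S,+,\cdot,\mathbb 0,\mathbb 1,\preceq)$ carries a partial order with least element $\mathbb 0$ in which ascending sequences have suprema. Both operations are monotone and preserve these suprema. It is *computable* if its domain, its order, its two operations and $s^*=\sum_i s^i$ are computable. We call it *integral* if it satisfies (Int).

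Packets form a finite set $\mathsf{Pk}$ of records, and histories are nonempty lists of packets. Policies are given by

$$p,q::=t\mid f\leftarrow a\mid \mathsf{dup}\mid p;q\mid s\odot p\mid p\oplus q\mid p^*,$$

where $t$ is a predicate on packets and $s\in S$. The size $|p|$ is the number of syntax nodes.

A policy denotes an $S$-valued matrix indexed by histories. Predicates filter on the head packet, $f\leftarrow a$ updates it, and $\mathsf{dup}$ copies it onto the history, each with weight $\mathbb 1$. The other four constructs denote matrix product, left multiplication by $s$, sum, and the sum of all powers. We write $\mathsf{skip}$ for the true predicate.

A *trace* is a word $x=\pi_0\pi_1\cdots\pi_\ell$ over $\mathsf{Pk}$ with $\ell\ge1$. It is a guarded string of [1] with the $\mathsf{dup}$ symbols omitted. Its weight $[\![p]\!](x)$ is the matrix entry for the input history $\pi_0$ and the output history $\pi_\ell::\cdots::\pi_1$. A *witness* of $r$-reachability is a trace $x$ with $[\![p]\!](x)\succeq r$.

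**Definition 1 (Cover).** A *cover* of $p$ is a set $X$ of traces such that for every trace $y$ there is $x\in X$ with $[\![p]\!](y)\preceq[\![p]\!](x)$.

A cover contains a witness for every reachable threshold and a counterexample to every violated safety bound.

### 2.2 Why Single Runs Do Not Suffice

**Example 1.** The Why semiring consists of positive Boolean formulas under $\vee$ and $\wedge$. Consider

$$(A\odot f\leftarrow0)\oplus(B\odot f\leftarrow 0)\qquad\text{and}\qquad(A\odot f\leftarrow0)\oplus(B\odot f\leftarrow 1).$$

In both policies the runs have weights $A$ and $B$, and the sum over all traces is $A\vee B$. Only the first is $(A\vee B)$-reachable.

**Example 2.** Let $n_1,\dots,n_k$ be distinct primes, and let $q_i$ be a sequence of $n_i$ copies of $\mathsf{dup}$. The policy $\bigoplus_i A_i\odot(q_i;q_i^*)$ is $(\bigvee_iA_i)$-reachable, but a witness needs at least $\prod_i n_i$ hops. So we cannot restrict attention to cycle-free runs, as is done under (Sel).

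A product construction would handle these examples, because their thresholds split into parts that single runs can meet. General integral semirings offer no such splitting. For instance, the ideals of $\mathbb Q[X,Y]$ under sum and product form a computable integral semiring, and $(X+Y)\subseteq(X)+(Y)$ although $(X+Y)$ is not a sum of subideals of $(X)$ and $(Y)$. Our argument will make no use of the threshold.

## 3 Labelled Automata

We now separate the combinatorics from the semiring, by recording the weights along a run as a word.

### 3.1 From Policies to Labelled Automata

For a finite set $\Gamma\subseteq S$, let $\mathrm{val}\colon\Gamma^*\to S$ multiply the symbols of a word. We use two preorders on $\Gamma^*$, both written $\sqsubseteq$.

- In the *subword order*, $u\sqsubseteq u'$ if $u$ is obtained from $u'$ by deleting symbols.
- In the *Parikh order*, $u\sqsubseteq u'$ if no symbol occurs more often in $u$ than in $u'$.

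Both are compatible with concatenation, and the second contains the first. We write $\sim$ for the associated equivalence.

**Lemma 1.** *In an integral semiring, countable sums are suprema, and $u\sqsubseteq u'$ in the subword order implies $\mathrm{val}(u)\succeq\mathrm{val}(u')$. In a commutative integral semiring the same holds for the Parikh order.*

*Proof.* By (Int), $s+s=s\cdot(\mathbb 1+\mathbb 1)\preceq s$. Since $\mathbb 0$ is least and $+$ is monotone, $+$ is the join, and so countable sums are suprema. Also $s=\mathbb 1\cdot s\preceq\mathbb 1$, so deleting a factor can only increase a product. In the commutative case, factors may be reordered first. ∎

**Definition 2 (Labelled automaton).** A *labelled automaton* has $n$ states, a finite input alphabet, a label alphabet $\Gamma$ of $d\ge1$ symbols, and a finite set of edges. Each edge reads one input letter and carries a label in $\Gamma^*$ of length at most $n$. We write $q\xrightarrow{w\mid u}q'$ if some run from $q$ to $q'$ reads $w$ and has concatenated label $u$.

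**Lemma 2 (Translation).** *Let $S$ be integral, and let the finite nonempty set $\Gamma$ contain the weights written in $p$. One can construct a labelled automaton over $\mathsf{Pk}$ with $n\le4|p||\mathsf{Pk}|$ states, including $q_{\rm in}$ and $q_{\rm out}$, such that for every trace $x$,*

$$[\![p]\!](x)=\sum\{\mathrm{val}(u)\ :\ q_{\rm in}\xrightarrow{x\mid u}q_{\rm out}\}.$$

*No word of length below two has a run from $q_{\rm in}$ to $q_{\rm out}$.*

*Proof.* Rewrite $s\odot q$ as $(s\odot\mathsf{skip});q$. Then $p$ is a regular expression whose letters, called actions, are predicates, updates, $\mathsf{dup}$ and weights. Sequencing distributes over countable sums, and these are suprema. By induction on the expression, $[\![p]\!]$ is therefore the supremum of the denotations of the action sequences in its language.

Take the position automaton of this expression, which has at most $|p|+1$ states. A *configuration* is a state paired with a packet. An *execution* follows a path of the automaton, applying each update to the packet and requiring each predicate to hold. Its trace lists the input packet, the packet at each $\mathsf{dup}$, and the final packet. Its label lists the weights it meets. Thus $[\![p]\!](x)$ is the supremum of the values of the labels of accepting executions with trace $x$.

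Our $n$ states are the configurations together with $q_{\rm in}$ and $q_{\rm out}$. There are three kinds of edges.

1. From $q_{\rm in}$, read $\pi$ and move to the initial configuration with packet $\pi$, with empty label.
2. From a configuration, perform a $\mathsf{dup}$-free execution and then one $\mathsf{dup}$, reading the resulting packet.
3. From a configuration, perform a $\mathsf{dup}$-free execution to an accepting state, read the resulting packet, and move to $q_{\rm out}$.

Edges of the last two kinds carry the label of the execution, and we keep those whose label has length at most $n$. This loses nothing. A $\mathsf{dup}$-free cycle of configurations can be removed without changing the trace and, by Lemma 1, without decreasing the value. ∎

### 3.2 Short Dominating Words

**Definition 3 (Domination).** A word $w'$ *dominates* $w$ if, whenever $q\xrightarrow{w\mid u}q'$, there is $u'\sqsubseteq u$ with $q\xrightarrow{w'\mid u'}q'$.

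**Theorem 1 (Short dominating words).** *Consider a labelled automaton with $n$ states and $d$ label symbols, and let $m=2^dn$. Every word is dominated by a word of length at most $\mathrm{tow}(O(m^4))$ for the subword order, and at most $2^{2^{O(m^5)}}$ for the Parikh order. The implied constants are absolute and effective.*

Here is the idea. A long word has a region made of blocks that all allow the same moves between states with the same sets of label symbols. In this region every run has *rich* loops, which repeat each of their symbols many times. By skipping a rich loop, a run saves enough symbols to pay for crossing any short sequence of blocks.

We replace the middle of the region by a short *bridge*, which offers a cheap version of every possible passage. The obstacle is that a run need not be in a rich loop where the bridge starts. We overcome it by starting the bridge at a position whose surroundings have occurred before, at $n^2+1$ nested scales. At one of these scales, the run can do its work at the earlier occurrence and then wait in a rich loop. Appendix A contains the proof.

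## 4 Decidability Results

### 4.1 Decidability of $r$-reachability over Integral Semirings

**Theorem 2 (Decidability of $r$-reachability).** *Let $S$ be an integral semiring, let $p$ be a policy with at most $d\ge1$ distinct weights, and put $m=2^d|p||\mathsf{Pk}|$.*

1. *The traces of length at most $\mathrm{tow}(O(m^4))$ form a cover of $p$. If $S$ is commutative, so do those of length at most $2^{2^{O(m^5)}}$. The implied constants are absolute.*
2. *If $S$ is computable, then "$p$ is $r$-reachable" is decidable, and a witness can be computed when one exists. Moreover, $p$ has finitely many maximal trace weights, and they can be computed together with traces attaining them.*

Neither commutativity nor any condition on addition is assumed in part 2. The class of semirings covered is closed under finite products, so its members can be combined freely.

*Proof.* Apply Theorem 1 to the automaton of Lemma 2. If a trace $x$ has weight $\mathbb 0$, any trace of length two has at least its weight. Otherwise $x$ has a run from $q_{\rm in}$ to $q_{\rm out}$. A short word $x'$ dominating $x$ then has such a run too, so $x'$ is a trace. By Lemma 1, each summand of $[\![p]\!](x)$ lies below a summand of $[\![p]\!](x')$. Since sums are joins, $[\![p]\!](x)\preceq[\![p]\!](x')$. This proves part 1.

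For part 2, compute the weights of the traces in this finite cover using Lemma 2, and compare them with $r$ and with each other. The maximal weights in a cover are exactly the maximal trace weights. ∎

The search can often stop sooner. Assign to each word $w$ the vector $\theta_w(q)=\sum\{\mathrm{val}(u):q_{\rm in}\xrightarrow{w\mid u}q\}$. Stop at the first length $\ell\ge2$ at which the vector of every word lies below that of a shorter word. Appending a letter acts monotonically on vectors, so by induction the same holds for all longer words. Hence the traces of length at most $\ell$ form a cover. Theorem 1 guarantees that such an $\ell$ exists.

### 4.2 Finite Covers over Commutative Semirings

In the commutative case we can go beyond integrality. Within the class for which [1] decides safety, there is an exact criterion for finite covers.

**Theorem 3 (Characterization of finite covers).** *Let $S$ be a computable commutative semiring whose addition is the join. The following are equivalent.*

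1. *Every policy over $S$ has a finite cover.*
2. *For every $s\in S$ there are $0\le i<j$ with $s^j\preceq s^i$.*

*When they hold, a finite cover can be computed, and $r$-reachability is decidable with witnesses.*

Integrality is the case $i=0$, $j=1$. The criterion also admits periodic weights, such as those of the semiring of subsets of a finite abelian group.

*Proof.* Assume (1). The trace weights of $(s\odot\mathsf{dup})^*$ are the powers of $s$ and possibly $\mathbb 0$. A finite cover uses only exponents up to some $I$, so $s^{I+1}\preceq s^i$ for some $i\le I$.

Assume (2). By [1, Corollary 1 and Appendix G.1], we can compute finite matrices $\Delta_\pi$ over $S$ and indices $q_{\rm in},q_{\rm out}$ with the following property. The $(q_{\rm in},q_{\rm out})$ entry of the product of these matrices along $x$ is $[\![p]\!](x)$ if $x$ is a trace, and $\mathbb 0$ if $|x|<2$. Let $\Gamma$ be the set of matrix entries, and regard each entry as an edge with a one-symbol label.

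For each $s\in\Gamma$, search for $i_s<j_s$ as in (2). Extend the states with a counter in $\{0,\dots,j_s-1\}$ that advances on each label $s$, passing from $j_s-1$ to $i_s$. Suppose that counts $e'\le e$ lead from $0$ to the same counter value. Then either $e'=e$, or $e'\ge i_s$ and $j_s-i_s$ divides $e-e'$. In both cases $s^e\preceq s^{e'}$.

Apply Theorem 1, with the Parikh order, to the extended automaton. A run on $x$ that starts with zero counters and has label $u$ is matched, on a short word $x'$, by a run with the same endpoints and a label $u'\sqsubseteq u$. The final counters agree, so $\mathrm{val}(u)\preceq\mathrm{val}(u')$. We conclude as in Theorem 2. ∎

## 5 Lower Bounds and Undecidability

Throughout this section, some field $f$ can take two values, $0$ and $1$.

### 5.1 Long Witnesses

For either order $\sqsubseteq$, let $\mathsf{Up}(\Gamma)$ consist of the upward-closed subsets of $\Gamma^*$, ordered by inclusion. Its sum is union and its product is the upward closure of concatenation. By Higman's lemma [7], each element is the upward closure of a finite set, and ascending chains stabilize. So $\mathsf{Up}(\Gamma)$ is a computable integral semiring. For the Parikh order it is the commutative semiring of Pareto frontiers of $|\Gamma|$ additive costs.

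**Theorem 4 (Long witnesses).** *For every $k\ge2$ there are a policy of size $O(k^2\log k)$ and a reachable threshold all of whose witnesses have length at least*

1. *$\mathrm{tow}(k)$, over $\mathsf{Up}(\Gamma)$ with the subword order, using $|\Gamma|=5$ weights;*
2. *$2^{2^{k-1}}$, over $\mathsf{Up}(\Gamma)$ with the Parikh order, using $|\Gamma|=3k+4$ weights.*

Thus, for a fixed packet space and fixed $d\ge5$, the best general bound in Theorem 2 is $\mathrm{tow}(|p|^{\Theta(1)})$. The thresholds used are themselves large. The theorem concerns witness length as a function of $|p|$, and is not a lower bound on running time in terms of $|p|+|r|$.

The proof, in Appendix B, devotes one run to each position of a long word. That run forces any witness that agrees with the word so far to agree on one more letter.

### 5.2 The Role of Integrality

**Theorem 5 (Undecidability).**

1. *There is a computable commutative semiring satisfying (Sel) over which $r$-reachability is undecidable.*
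2. *There are a computable commutative semiring, whose addition is the join and which satisfies $s_1\cdot s_2\preceq\mathbb 1+s_1+s_2$, and a fixed policy over it whose set of reachable thresholds is undecidable.*

By part 1 and Theorem 2, exactly one of the two hypotheses of [1, Theorem 3] can be deleted. In part 2 we have $s^*=\mathbb 1+s$, whereas integral semirings have $s^*=\mathbb 1$. In Mohri's terminology [18], decidability thus holds for 0-closed semirings and fails for a 1-closed one. Safety is decidable in both parts by [1, Theorem 2]. The proof is in Appendix C.

## 6 Related Work

The problem and the theorem we strengthen are due to Suárez Acevedo et al. [1], who adapt methods of Almagor, Boker and Kupferman [5] for tropical automata. Two later papers are close. Lu et al. [3] develop symbolic algorithms and Pareto semirings for $\mathsf{dup}$-free wNetKAT. Their frontiers compare individual runs, and a $\mathsf{dup}$-free policy has only finitely many traces of nonzero weight. Nevatia and Basin [4] extend quantitative safety and reachability analyses to acyclic networks of weighted pushdown systems, building on sums over all runs between two configurations. We stay with finite-state policies, but must determine which runs can share a trace. As Example 1 shows, neither individual run weights nor their total determines this.

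Upward-closed languages are well-quasi-ordered by reverse inclusion. This goes back to Nash-Williams, and Maclagan [8] proved the version for monomial ideals; see the survey [9]. Combined with the pruning used for well-structured transition systems [10], it offers another route to termination of the search in Section 4.1, and hence to bare decidability. It does not give our bounds: the generic bounds for Higman's lemma are multiply recursive [11]. For powers of a single $3\times3$ matrix, Han and Sin [12] study reductions of walks much like our Parikh domination.

Several ingredients of the proofs are borrowed. We use Jecker's bounds for Boolean matrices [6], and the induction in Appendix A.2 adapts standard arguments around Simon's factorization forests [13]. Rich loops are a form of Hébrard's arch factorization [19]. The nested recurrences are inspired by Zimin's patterns [14], and the blocks of Appendix B by Stockmeyer's nested counters [15]. The semirings of Theorem 5 are an ordinal sum and Karr's lattice of affine spaces [16].

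## 7 Conclusion

Reachability in wNetKAT is decidable over every computable integral semiring, because every policy has a computable finite cover. For a fixed packet space with at least two packets and a fixed number $d\ge5$ of weights, the worst-case length of the traces needed is a tower of polynomial height.

We have not determined the degree of that polynomial. Nor do we know whether the factor $2^d$ in Theorem 2 is necessary. If it can be replaced by a polynomial, the commutative upper bound would become doubly exponential, like the lower bound.

## References

1. E. Suárez Acevedo, T. Ferreira, K. Batz, O. Bøving, N. Foster, A. Silva. Weighted NetKAT: A programming language for quantitative network verification. *PACMPL* 10 (PLDI), Article 240, 2026. arXiv:2604.13987.
2. C. J. Anderson et al. NetKAT: Semantic foundations for networks. *POPL*, 2014.
3. T. Lu, Q. Fu, K. Batz, O. Bøving, T. Ferreira, M. Moeller, N. Foster, A. Silva. A fast quantitative analyzer for NetKAT. arXiv:2607.14420, 2026.
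4. D. Nevatia, D. Basin. Quantitative verification of infinite-state networks. arXiv:2610.11991, 2026.
5. S. Almagor, U. Boker, O. Kupferman. What's decidable about weighted automata? *Inf. Comput.* 282, 2022.
6. I. Jecker. A Ramsey theorem for finite monoids. *STACS*, 2021. arXiv:2101.05895.
7. G. Higman. Ordering by divisibility in abstract algebras. *Proc. London Math. Soc.* (3) 2, 1952.
8. D. Maclagan. Antichains of monomial ideals are finite. *Proc. AMS* 129, 2001.
9. E. Aichinger, F. Aichinger. Dickson's lemma, Higman's theorem and beyond. arXiv:1812.03024.
10. A. Finkel, Ph. Schnoebelen. Well-structured transition systems everywhere! *Theor. Comput. Sci.* 256, 2001.
11. S. Schmitz, Ph. Schnoebelen. Multiply-recursive upper bounds with Higman's lemma. *ICALP*, 2011.
12. S.-C. Han, G.-S. Sin. Order-indices and order-periods of 3×3 matrices over commutative inclines. arXiv:1510.07383.
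13. I. Simon. Factorization forests of finite height. *Theor. Comput. Sci.* 72, 1990.
14. A. I. Zimin. Blocking sets of terms. *Math. USSR Sbornik* 47, 1984.
15. L. Stockmeyer. *The Complexity of Decision Problems in Automata Theory and Logic.* PhD thesis, MIT, 1974.
16. M. Karr. Affine relationships among variables of a program. *Acta Inform.* 6, 1976.
17. Yu. Matiyasevich. *Hilbert's Tenth Problem.* MIT Press, 1993.
18. M. Mohri. Semiring frameworks and algorithms for shortest-distance problems. *J. Autom. Lang. Comb.* 7, 2002.
19. J.-J. Hébrard. An algorithm for distinguishing efficiently bit-strings by their subsequences. *Theor. Comput. Sci.* 82, 1991.

## A Short Dominating Words

Fix a labelled automaton and one of the two orders, and let $m=2^dn\ge2$. The number of $\sim$-classes of labels of length at most $\ell$ is at most $\gamma(\ell)$, where $\gamma(\ell)=(d+1)^\ell$ for the subword order and $\gamma(\ell)=(\ell+1)^d$ for the Parikh order.

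Positions of a word $w$ are $0,\dots,|w|$, and $w[s,t]$ is the factor between positions $s$ and $t$. For a run $\rho$ on $w$, we write $\rho(s)$ for its state at $s$ and $\rho[s,t]$ for its label between $s$ and $t$.

A word is *irreducible* if no shorter word dominates it. Domination is transitive and compatible with concatenation. Hence every word is dominated by an irreducible word, and factors of irreducible words are irreducible.

### A.1 Profiles and Grids

Let $M$ be the monoid of $m\times m$ Boolean matrices, indexed by pairs $(q,T)$ of a state and a set $T\subseteq\Gamma$. The *profile* $\mu(w)\in M$ has a $1$ at $((q,T),(q',T'))$ exactly when $T=T'$ and $q\xrightarrow{w\mid u}q'$ for some $u\in T^*$. The map $\mu$ is a monoid morphism.

A *grid* of $w$ is a set $C$ of at least two positions such that $\mu(w[s,t])$ is the same idempotent $E$ for all $s<t$ in $C$.

Put $k=n^2+1$ and $v=n^3|M|\,\gamma(n^2|M|)$. Given an integer $L\ge1$, set $c=16kL$ and $\ell_1=0$, and for $i=1,\dots,k$ define

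$$
\begin{aligned}
R_i&=\ell_i+v, & B_i&=2kn(nR_i)^d, & r_i&=cB_i, \qquad h_i=\ell_i+r_i,\\
\Theta_i&=\big(n^2(h_i+1)\gamma(nh_i)\big)^k, & D_i&=c\,h_i^2\,\Theta_i, & \ell_{i+1}&=\ell_i+D_i.
\end{aligned}
$$

All these sequences increase with $i$. Let $F(L)=\ell_{k+1}$, so that $F(L)\ge L$.

**Lemma 3 (Shortening).** *If $|w|\ge F(L)$ and $w$ has a grid of size at least $(|w|+1)/L$, then $w$ is not irreducible.*

We first derive Theorem 1 from this lemma, and prove the lemma in Appendix A.3.

### A.2 Proof of Theorem 1

Write $a\le_Jb$ if $a\in MbM$, with strict part $<_J$ and equivalence $\equiv_J$. We use three known facts.

- **(J1)** A strictly $\le_J$-decreasing chain of idempotents in $M$ has at most $(m^2+m+2)/2\le m^2$ terms [6, Theorem 2 and Section 1.3].
- **(J2)** Every sequence of $P=2^{4m^4}$ elements of $M$ has a nonempty block of consecutive terms whose product is idempotent [6, Theorems 1 and 2].
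- **(J3)** Finite monoids are stable: $ab\equiv_Jb$ implies $b\in Mab$, and $ab\equiv_Ja$ implies $a\in abM$.

The *depth* of an idempotent is the largest number of terms in a strictly decreasing chain of idempotents that ends with it. Define

$$L_1=P,\qquad L_{i+1}=P\cdot L_i\cdot F(3|M|^2L_i).$$

**Claim.** *Every irreducible word of length $L_i$ has a nonempty factor whose profile is an idempotent of depth at least $i$.*

For $i=1$ this is (J2). Assume it for $i$, and put $L=3|M|^2L_i$ and $K=F(L)$. We first show that every irreducible word $y$ of length $KL_i$ has a profile strictly below some idempotent of depth at least $i$.

Split $y$ into $K$ pieces of length $L_i$. The $t$-th piece contains a nonempty factor $y[a_t,b_t]$ whose profile $e_t$ is an idempotent of depth at least $i$. Let $g=\mu(y[a_1,b_K])$. Since $\mu(y)\le_Jg\le_Je_t$, it suffices to rule out that $g\equiv_Je_t$ for all $t$. Suppose this holds. Then every factor of $y[a_1,b_K]$ containing some $y[a_t,b_t]$ has a profile equivalent to $g$.

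Colour each position $a_t$, for $2\le t\le K$, by the pair $(\mu(y[a_1,a_t]),\mu(y[a_t,b_K]))$. Some colour $(\alpha,\beta)$ is shared by a set $C$ with

$$|C|\ \ge\ (K-1)/|M|^2\ \ge\ \max\{2,\ (|y|+1)/L\}.$$

Let $e$ be the profile of a factor between two distinct positions of $C$. Then $\alpha e=\alpha$ and $e\beta=\beta$, and $\alpha,\beta,e$ are all equivalent to $g$. By (J3), $e\in M\alpha\cap\beta M$. Let $e'$ be any such profile, possibly the same one. From $e\in M\alpha$ and $\alpha e'=\alpha$ we get $ee'=e$. From $e'\in\beta M$ and $e\beta=\beta$ we get $ee'=e'$. So all these profiles are one idempotent, and $C$ is a grid. Since $|y|\ge F(L)$, this contradicts Lemma 3.

Now split an irreducible word of length $L_{i+1}$ into $P$ pieces of length $KL_i$. By (J2), some consecutive pieces together have an idempotent profile. It lies strictly below an idempotent of depth at least $i$, so its depth is at least $i+1$. This proves the claim.

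By (J1), every irreducible word is shorter than $L_{m^2+1}$. It remains to estimate this number. Call a *step* the passage from a bound $X\ge P$ to $2^{2^{O(X)}}$ for the subword order, or to $X^{O(m^4)}$ for the Parikh order.

One step from $P$ bounds $v$. If $L,v,\ell_i\le X$, then $h_i\le X^{O(d)}$. Hence $\ell_{i+1}\le2^{X^{O(d)}}$ for the subword order and $\ell_{i+1}\le X^{O(d^2k)}$ for the Parikh order. As $d\le\log_2X$ and $d^2k\le m^4$, this is one step in both cases. So $k+2$ steps lead from $L_i$ to $L_{i+1}$, and $O(m^4)$ steps lead from $P$ to $L_{m^2+1}$. The resulting bounds are $\mathrm{tow}(O(m^4))$ and $2^{2^{O(m^4\log m)}}$. ∎

### A.3 Lemmas for Shortening

Fix $w$ and a grid $C$ as in Lemma 3, with idempotent $E$, and let $N=|w|$. We call the elements of $C$ *cuts*. An *$E$-word* is a word that is empty or has profile $E$. Concatenations of $E$-words are $E$-words.

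A pair of cuts $s<t$ is *$R$-rich* for a run $\rho$ if $\rho(s)=\rho(t)$ and $\rho[s,t]$ is a concatenation of $nR$ words, each containing every symbol that occurs in $\rho[s,t]$.

**Lemma 4 (Rich loops).** *Let $\rho$ be a run on $w$ and let $R\ge1$.*

1. *Any $n(nR)^d+1$ cuts include an $R$-rich pair.*
2. *If $(s,t)$ is $R$-rich and $z$ is an $E$-word with $|z|\le R$, then $\rho(s)\xrightarrow{z\mid u}\rho(t)$ for some $u\sqsubseteq\rho[s,t]$.*

*Proof.* (1) Some state occurs at $(nR)^d+1$ of the cuts, which gives $(nR)^d$ consecutive loops. We show by induction on $e$ that $(nR)^e$ consecutive loops using at most $e$ symbols contain a rich pair. For $e=0$ the label is empty, and the single loop is rich. For $e>0$, split the loops into $nR$ consecutive groups of equal size. If each group uses all the symbols of the whole, the outer pair is rich. Otherwise some group uses at most $e-1$ symbols, and the induction hypothesis applies.

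(2) Let $q=\rho(s)$, and let $T$ be the set of symbols in $\rho[s,t]$. Then $E$ has a $1$ on the diagonal at $(q,T)$. So $q\xrightarrow{z\mid u}q$ for some $u\in T^*$. Since $|u|\le nR$, the word $u$ is a subword of $\rho[s,t]$. ∎

**Lemma 5 (Bridge).** *There is a word $V$ with $|V|\le v$ and the following property. Whenever $q\xrightarrow{z\mid u}q'$ and $\mu(z)=E$, there is a factorization $V=z_1z'z_2$ into $E$-words such that $q\xrightarrow{z'\mid u'}q'$ for some $u'\sqsubseteq u$.*

*Proof.* Annotate each position of such a run by its state and by the profile of the prefix read so far. Deleting the part between two equal annotations preserves the endpoints and the profile, and replaces the label by a subword. By repeating this we obtain $q\xrightarrow{z'\mid u'}q'$ with $\mu(z')=E$, $|z'|\le n|M|$ and $|u'|\le n^2|M|$.

At most $n^2\gamma(n^2|M|)$ triples $(q,[u']_\sim,q')$ arise in this way. Choose one word $z'$ for each triple, and let $V$ be the concatenation of the chosen words. ∎

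A cut $j$ is an *exit* if for every run $\rho$ on $w$ there is a cut $t\le j+r_k$ such that, for every $E$-word $z$ with $|z|\le v$,

$$\rho(0)\xrightarrow{w[0,j]\,z\ \mid\ u}\rho(t)\qquad\text{for some }u\sqsubseteq\rho[0,t].$$

Symmetrically, $j$ is an *entry* if for every run $\rho$ there is a cut $t'\ge j-r_k$ such that, for every such $z$,

$$\rho(t')\xrightarrow{z\,w[j,N]\ \mid\ u}\rho(N)\qquad\text{for some }u\sqsubseteq\rho[t',N].$$

**Lemma 6 (Exits and entries).** *At most $|C|/4$ cuts fail to be exits, and at most $|C|/4$ fail to be entries.*

*Proof.* Reversing all edges, labels and words exchanges the two notions, so we treat exits. We discard two kinds of cuts and show that all others are exits. For $D\le F(L)$, the positions of $w$ can be covered by at most $2(N+1)/D$ intervals of $D$ consecutive integers. Throughout, $1\le i\le k$.

*Sparse cuts.* A cut $j$ is *$i$-sparse* if $(j,j+r_i]$ contains fewer than $B_i$ cuts. An interval of $r_i$ integers contains at most $B_i$ such cuts, since otherwise the first of them would not be $i$-sparse. So at most $2B_i(N+1)/r_i=2(N+1)/c$ cuts are $i$-sparse.

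*Exposed cuts.* A *type* is a tuple $(q,[u]_\sim,q',g)$, and $g$ is its length. It *occurs* at a cut $y$ if $y+g$ is a cut and $q\xrightarrow{w[y,y+g]\mid u'}q'$ for some $u'\sim u$. At most $n^2(h_i+1)\gamma(nh_i)$ types of length at most $h_i$ occur anywhere, so there are at most $\Theta_i$ lists of $i$ such types. A list occurs at $y$ if all its members do.

A cut $y$ is *$i$-fresh* if one of these lists occurs at $y$ but at no cut in $[y-D_i,\,y-h_i]$. Consider two cuts in an interval of $D_i$ integers that are fresh because of the same list. Their distance is less than $h_i$, since otherwise the earlier one would contradict the freshness of the later. So there are at most $2\Theta_ih_i(N+1)/D_i$ cuts that are $i$-fresh.

A cut $j$ is *$i$-exposed* if $[j-\ell_i,j]$ contains an $i$-fresh cut. Since $\ell_i+1\le h_i$, the number of such cuts is at most $2\Theta_ih_i^2(N+1)/D_i=2(N+1)/c$.

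Summing over $i$, at most $4k(N+1)/c=(N+1)/(4L)\le|C|/4$ cuts are sparse or exposed. Let $j$ be any other cut, and let $\rho$ be a run on $w$.

*Rich loops to the right of $j$.* Take the cuts after $j$ in order and form $k$ successive groups, the $i$-th of size $n(nR_i)^d+1$. The first $i$ groups require at most $B_i$ cuts. As $j$ is not $i$-sparse, they exist and lie in $(j,j+r_i]$. By Lemma 4(1), the $i$-th group contains an $R_i$-rich pair $(s_i,t_i)$. Thus

$$j<s_1<t_1<\dots<s_k<t_k,\qquad t_i\le j+r_i.$$

*Earlier occurrences to the left of $j$.* Put $y_1=j$. Suppose that $y_i\in[j-\ell_i,j]$ is a cut at which the types $\tau_1,\dots,\tau_{i-1}$ occur. Let

$$\tau_i=\big(\rho(y_i),\ [\rho[y_i,s_i]]_\sim,\ \rho(s_i),\ s_i-y_i\big).$$

This type occurs at $y_i$, and all of $\tau_1,\dots,\tau_i$ have length at most $h_i$. As $j$ is not $i$-exposed, $y_i$ is not $i$-fresh. Hence $\tau_1,\dots,\tau_i$ all occur at some cut $y_{i+1}\in[y_i-D_i,\,y_i-h_i]$. This cut lies in $[j-\ell_{i+1},j]$, so the construction continues.

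*The new run.* Since $k>n^2$, there are $a<b\le k$ with $\rho(y_a)=\rho(y_b)$ and $\rho(s_a)=\rho(s_b)$. The type $\tau_a$ occurs at $y_b$, so $y=y_b+(s_a-y_a)$ is a cut. It satisfies

$$j-\ell_b\ \le\ y_b\ \le\ y\ \le\ y_{a+1}+h_a\ \le\ y_a\ \le\ j.$$

Let $z$ be an $E$-word with $|z|\le v$. Then $w[y,j]\,z$ is an $E$-word of length at most $\ell_b+v=R_b$. We compose three runs.

1. Follow $\rho$ on $w[0,y_b]$, reaching $\rho(y_b)=\rho(y_a)$.
2. Use the occurrence of $\tau_a$ on $w[y_b,y]$, reaching $\rho(s_a)=\rho(s_b)$.
3. Use Lemma 4(2) for $(s_b,t_b)$ on $w[y,j]\,z$, reaching $\rho(t_b)$.

Because $y_b\le y_a\le s_a\le s_b$, the resulting label $u$ satisfies

$$u\ \sqsubseteq\ \rho[0,y_b]\ \rho[y_a,s_a]\ \rho[s_b,t_b]\ \sqsubseteq\ \rho[0,t_b].$$

The cut $t_b\le j+r_k$ does not depend on $z$. So $j$ is an exit. ∎

*Proof of Lemma 3.* By Lemma 6, at least $|C|/2$ cuts are both exits and entries. Let $j$ be the first and $j'$ the last of them. Then

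$$j'-j\ \ge\ |C|/2-1\ \ge\ D_k/(2L)-1\ \ge\ 8kh_k^2-1\ >\ 2r_k\ \ge\ v.$$

So $w'=w[0,j]\,V\,w[j',N]$ is shorter than $w$.

Let $\rho$ be a run on $w$. The exit $j$ supplies a cut $t\le j+r_k$, and the entry $j'$ supplies a cut $t'\ge j'-r_k$. Then $t<t'$, so $w[t,t']$ has profile $E$. Apply Lemma 5 to the part of $\rho$ between $t$ and $t'$, obtaining $V=z_1z'z_2$.

Read $w[0,j]\,z_1$ by the exit property, $z'$ by Lemma 5, and $z_2\,w[j',N]$ by the entry property. This is a run on $w'$ from $\rho(0)$ to $\rho(N)$ whose label is $\sqsubseteq\rho[0,t]\,\rho[t,t']\,\rho[t',N]$. Hence $w'$ dominates $w$. ∎

## B Proof of Theorem 4

**Encoding words as traces.** Give the letters of a finite alphabet distinct binary codes of one positive length. For a letter $\sigma$ with code $c_1\cdots c_b$, let

$$\langle\sigma\rangle=f\leftarrow c_1;\mathsf{dup};\cdots;f\leftarrow c_b;\mathsf{dup}.$$

An input packet and a word determine a trace, from which both can be recovered. A weighted regular expression built from the policies $\langle\sigma\rangle$ gives this trace the weight that the expression gives the word. All other traces get weight $\mathbb 0$. We may therefore reason about words.

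**The policy.** Let $\Sigma_i$ consist of the digits $0,\dots,7$ and the markers $\#_1,\dots,\#_i$. For the Parikh order, $\Gamma$ consists of a clock $\mathsf c$, a separator $\mathsf s$, symbols $\mathsf a_i,\mathsf b_i$ for $0\le i\le k$, and symbols $\mathsf e_i$ for $0\le i<k$. For the subword order we drop the subscripts, leaving five symbols. A symbol used as a weight denotes its upward closure, and a word used as a weight abbreviates nested weightings.

For a map $\theta\colon\Sigma_k\to\Gamma^*$, define

$$\mathsf{blk}_0^\theta=\bigoplus_{\sigma\in\Sigma_0}\theta(\sigma)\odot\langle\sigma\rangle,\qquad
\mathsf{blk}_i^\theta=\Big(\bigoplus_{\sigma\in\Sigma_{i-1}}\theta(\sigma)\odot\langle\sigma\rangle\Big)^*;\ \big(\theta(\#_i)\odot\langle\#_i\rangle\big)\quad(i\ge1).$$

The words matched by $\mathsf{blk}_i^\theta$ are called *$i$-blocks*. Let $\kappa$ send every letter to $\mathsf c$. Let $\theta_i$ send each marker to $\mathsf c$ and each digit $\sigma$ to $\mathsf c\,\mathsf a_i^{\sigma}\mathsf b_i^{7-\sigma}$. Fix a bijection $\nu\colon\Sigma_k\to\{1,\dots,k+8\}$, and put

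$$
\begin{aligned}
\mathsf{part}_i&=\Big((\mathsf e_i\odot\mathsf{skip})\ \oplus\ \big((\mathsf{blk}_i^\kappa)^*;\mathsf{blk}_i^{\theta_i}\big)\Big);\ (\mathsf s\odot\mathsf{skip}),\\
\mathsf{mark}&=\bigoplus_{\sigma\in\Sigma_k}\mathsf a_k^{\nu(\sigma)}\mathsf b_k^{k+8-\nu(\sigma)}\odot\langle\sigma\rangle,\\
p_k&=\mathsf{part}_{k-1};\cdots;\mathsf{part}_0;\ \mathsf{mark};\ \Big(\bigoplus_{\sigma\in\Sigma_k}\langle\sigma\rangle\Big)^*.
\end{aligned}
$$

This policy has size $O(k^2\log k)$.

Every word over $\Sigma_{k-1}$ factors uniquely as $P_{k-1}\cdots P_0$ with each $P_i$ a sequence of $i$-blocks. Indeed, $P_{k-1}$ extends to the last $\#_{k-1}$, and so on. So a word $y$ has one run for each position $j$ with $y_1\cdots y_{j-1}\in\Sigma_{k-1}^*$, namely the run in which $\mathsf{mark}$ reads $y_j$. Call its label $\lambda_j(y)$. The weight of $y$ is the upward closure of these labels.

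The label $\lambda_j(y)$ contains exactly $j-1$ clocks and $k$ separators. Erase the clocks, and call the pieces delimited by separators its *components*. If one such label is $\sqsubseteq$ another, then the same holds for each pair of corresponding components. For the subword order, this is because the separators must be matched exactly. For the Parikh order, it is because the components use disjoint alphabets.

**The long word.** The *name* of a block is the concatenation of $\mathsf a^\sigma\mathsf b^{7-\sigma}$ over its digits $\sigma$. The component produced by $\mathsf{part}_i$ is $\mathsf e_i$ if $P_i$ is empty. Otherwise it is the name of the last block of $P_i$, with subscript $i$.

Let $\mathcal B_0$ be the set of digits. Given $\mathcal B_i$, of size $N_i$, put $h=\lfloor N_i/2\rfloor$. Form all words $B_1\cdots B_h\#_{i+1}$ with pairwise distinct $B_1,\dots,B_h\in\mathcal B_i$, and let $\mathcal B_{i+1}$ contain one of them for each $\sim$-class of names. The members of each $\mathcal B_i$ have inequivalent names of equal length. Their names are therefore pairwise incomparable.

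For the subword order, different sequences of blocks have different names. So each $N_i$ is even and at least $8$, and $N_{i+1}=N_i!/(N_i/2)!\ge2^{N_i}$. This gives $N_i\ge2\,\mathrm{tow}(i+1)$.

For the Parikh order, classes of names correspond to digit sums. The sums of $h$ distinct members of an interval of $N_i$ integers form an interval of $h(N_i-h)+1$ integers. By induction the digit sums in $\mathcal B_i$ form an interval, and $N_{i+1}\ge N_i^2/4$. This gives $N_i\ge4\cdot2^{2^i}$.

Choose $x\in\mathcal B_k$, and let the threshold $r$ be its weight. Since $|x|\ge\lfloor N_{k-1}/2\rfloor$, it suffices to show that every word $y$ of weight at least $r$ begins with $x$.

**Forcing the prefix.** Let $j\le|x|$, and suppose that $y$ and $x$ share their first $j-1$ letters. As $\lambda_j(x)\in r$, there is $j'$ with $\lambda_{j'}(y)\sqsubseteq\lambda_j(x)$. Counting clocks gives $j'\le j$.

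Suppose that $j'<j$. Then $y_1\cdots y_{j'-1}$ is a proper prefix of $x_1\cdots x_{j-1}$. Factor these words as $P'_{k-1}\cdots P'_0$ and $P_{k-1}\cdots P_0$, and let $i$ be the largest index with $P'_i\ne P_i$. Remove the common part $P_{k-1}\cdots P_{i+1}$. The two remainders are words over $\Sigma_i$, and they are prefixes of one member $B_1\cdots B_h\#_{i+1}$ of $\mathcal B_{i+1}$ occurring in $x$. So $P'_i=B_1\cdots B_{g'}$ and $P_i=B_1\cdots B_g$ with $g'<g$.

Compare the components produced by $\mathsf{part}_i$. If $g'=0$, then $\mathsf e_i$ is below a name, which is impossible. If $g'>0$, the name of $B_{g'}$ is below that of $B_g$, contradicting incomparability.

Hence $j'=j$. The components produced by $\mathsf{mark}$ for distinct letters are incomparable, so $y_j=x_j$. Induction on $j$ completes the proof. ∎

## C Proof of Theorem 5

**Part 1.** Enumerate the Turing machines by $e\in\mathbb N$, assuming that each makes at least one step on empty input. The semiring has the elements $\mathbb 0$, $\mathbb 1$, $\top$ and the pairs $(e,i)$, where either $i=\infty$, or $i\ge1$ and machine $e$ makes at least $i$ steps on empty input. This is a decidable set.

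Order the pairs lexicographically, above $\mathbb 0\prec\mathbb 1$ and below $\top$. Addition is the maximum, so (Sel) holds. The element $\mathbb 0$ annihilates. The product $(e,i)\cdot(e,j)$ is $(e,i+j)$ if that is an element, and $(e,\infty)$ otherwise. Every other product of nonzero elements is their maximum.

The pairs with a given $e$ form a commutative semigroup under truncated addition. Treat $\{\mathbb 1\}$ and $\{\top\}$ as two further such classes. A product of nonzero elements is then the product of its factors in the highest class present, so multiplication is associative. It is commutative and monotone, and hence distributes over the maximum.

An ascending sequence that does not stabilize is of one of two kinds. Either it eventually consists of pairs $(e,i)$ for one non-halting $e$, and has supremum $(e,\infty)$. Or $e$ is unbounded along it, and its supremum is $\top$. On a tail of such a sequence, multiplication by a fixed element is constant, is the identity, or shifts $i$ by a constant. In each case it preserves the supremum. The maximum preserves suprema too, so the semiring is $\omega$-continuous.

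We have $\mathbb 0^*=\mathbb 1^*=\mathbb 1$ and $\top^*=\top$, and $(e,i)^*=(e,\infty)$ whether or not $e$ halts. So the semiring is computable. Finally, $((e,1)\odot\mathsf{dup})^*$ is $(e,\infty)$-reachable exactly when some power of $(e,1)$ equals $(e,\infty)$. This happens exactly when machine $e$ halts.

**Part 2.** Consider the affine subspaces of $\mathbb Q^D$, including $\emptyset$, ordered by inclusion. Addition is the affine hull of the union, multiplication is the Minkowski sum, $\mathbb 0=\emptyset$, and $\mathbb 1=\{0\}$. Affine hulls commute with Minkowski sums, so this is a commutative semiring whose addition is the join. Ascending chains stabilize, so it is $\omega$-continuous.

The element $\mathbb 1+s_1+s_2$ is the linear span of $s_1\cup s_2$, which contains $s_1\cdot s_2$. Likewise $s^*=\mathbb 1+s$. All operations and the order are computable by linear algebra.

Every computably enumerable set is Diophantine [17]. After introducing auxiliary variables, we obtain a fixed system in unknowns $z\in\mathbb N^K$, with equations of the forms

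$$z_i=1,\qquad z_i+z_j=z_l,\qquad z_iz_j=z_l,$$

for which it is undecidable, given $a\in\mathbb N$, whether some solution has $z_1=a$.

For $\tau\in\mathbb Q^K$, define a vector $\Phi(z,\tau)$, and let $D$ be its dimension. Its first coordinate is $z_1$. Next come $\tau_i-z_i$ for $1\le i\le K$. Finally, each equation contributes one coordinate, namely $z_i-1$, $z_i+z_j-z_l$ or $\tau_iz_j-z_l$ according to its form. The map $\Phi$ is affine in $z$ for fixed $\tau$, and affine in $\tau$ for fixed $z$.

Let $\mathbf e_1,\dots,\mathbf e_K$ be the unit vectors. Using the encoding of Appendix B for the alphabet $\{1,\dots,K\}$, put

$$p=\bigoplus_{\tau\in\{0,\mathbf e_1,\dots,\mathbf e_K\}}\{\Phi(0,\tau)\}\odot\Big(\bigoplus_{i=1}^K\{\Phi(\mathbf e_i,\tau)-\Phi(0,\tau)\}\odot\langle i\rangle\Big)^*.$$

On a word with letter counts $z$, the summand for $\tau$ has weight $\{\Phi(z,\tau)\}$. The weight of the word is the affine hull of these $K+1$ points, which is $\{\Phi(z,\tau):\tau\in\mathbb Q^K\}$. This space contains $(a,0,\dots,0)$ exactly when $z$ solves the system and $z_1=a$, since the coordinates $\tau_i-z_i$ force $\tau=z$.

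So $p$ is $\{(a,0,\dots,0)\}$-reachable exactly when the system has a solution with $z_1=a$, which is undecidable. ∎
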